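\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}
\SetAlgorithmName{Mechanism}{mechanism}{}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PROP}{\mathrm{PROP}}

\title{\huge Interdependent Fair Division without Guessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Birmpas, Ezra, Leonardi and Russo showed that indivisible goods can be divided fairly among agents with interdependent values, in an equilibrium where everybody correctly guesses everybody else's signal. They also showed that guesses are needed when one agent holds all the information. We ask what is possible without guesses when the information is dispersed.

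We consider additive valuations that are sums of non-negative contributions, one public and one from each signal. When the number of agents $n\ge4$ is a power of two, we design a deterministic mechanism, without payments or disposal, in which each agent reports only her own signal and truth-telling is a dominant strategy. Up to an error that vanishes as the goods become small, each agent receives her proportional share of all contributions except two. We prove that no deterministic truthful mechanism can improve on this loss of two signals. For example, if values are averages of $n$ normalized private appraisals, the optimal fraction of the proportional share for small goods is exactly $1-2/n$. For arbitrary $n$ it lies between $1-O((\log n)/n)$ and $1-2/n$. For common values that are not sums of contributions, we show that the worst-case loss is larger by a factor of order $n$.
\end{abstract}

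\section{Introduction}

The oldest requirement in fair division is \emph{proportionality} \cite{Steinhaus}: each of $n$ agents should receive a $1/n$ fraction of her value for all the goods. With indivisible goods it can only be approximated, but for additive valuations an error of one good is easy to achieve. Incentives change this picture. Already for two additive agents, deterministic truthful mechanisms that allocate all the goods cannot guarantee a constant fraction of the maximin share \cite{ABCM}. Truthfulness and proportionality conflict even for a divisible cake \cite{BST}.

Birmpas, Ezra, Leonardi and Russo \cite{BELR} brought \emph{interdependent values} \cite{MW} to this problem. Each agent holds a private signal, and her value depends on all the signals. As their model contains independent values, they give up truthfulness and look for mechanisms with a fair equilibrium. Their mechanisms ask each agent for her own signal and for a \emph{guess} of all the others, and in the fair equilibrium every guess is correct. They justify the guesses by an instance in which one agent's signal determines everybody's values \cite[Example~1.1]{BELR}, and they leave open whether simpler fair equilibria are possible.

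These negative results have a feature in common: a single signal determines an entire valuation. Interdependence often describes the opposite situation, in which a value aggregates many pieces of information and none is decisive. We therefore ask how much fairness a truthful mechanism can guarantee \emph{without guesses}, as a function of how dispersed the information is.

\subsection{Our Contributions}

As in \cite{BELR}, our mechanisms are deterministic, use no payments, and allocate every good. Guarantees must hold at every signal vector. The following multi-good version of the wallet game \cite{Klemperer} shows the difficulty.

\begin{example}\label{ex:average}
Each of $n$ heirs privately appraises a large collection, by spreading one unit of value thinly over the goods. The common value of a good is the average of its appraisals. A mechanism that divides the goods fairly according to the reports may let an heir gain by understating the value of her own bundle. A mechanism that ignores the reports may give some heir only worthless goods. A standard remedy is to form two committees, each of which decides for the other. But then the goods must first be split between the committees, and all the value may lie on one side.
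\end{example}

Nevertheless, as the goods become small, sixteen heirs can each be guaranteed a fraction of their proportional share approaching $7/8$, and $7/8$ is optimal. Our main results concern \emph{separable} instances, in which each valuation is a sum of non-negative additive contributions, one public and one from each signal. Different agents may have different valuations, and a contribution may depend on its signal arbitrarily. The paper proceeds as follows.

\begin{itemize}[leftmargin=4mm]
\item In Section~\ref{sec:power}, we treat separable instances in which $n\ge4$ is a power of two. Each agent receives $1-\varepsilon$ times her proportional share of all contributions except her own and one other, up to $O(n^5\varepsilon^{-4}\log m)$ of the $m$ goods. Her report has no effect on her own bundle, so truth-telling is dominant.

\item In Section~\ref{sec:all}, we allow any $n$. The same guarantee holds with $O(\log(n/\varepsilon))$ contributions removed instead of two. Moreover, if no signal contributes more than a $\theta$ fraction of any valuation, each agent can be given $1-\varepsilon-9\sqrt\theta$ times her proportional share, with the same additive error. Thus, for small goods, a small constant $\theta$ suffices however many agents there are.

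\item In Section~\ref{sec:common}, we drop separability and assume a common additive valuation. If one signal changes the value of any bundle by at most $\delta$, each agent can be given her proportional share up to $8\delta$ and one good.

\item In Section~\ref{sec:imp}, we prove matching impossibilities for all deterministic truthful mechanisms, even with common values and arbitrarily small goods. For separable instances the loss of two contributions, which is $2\delta/n$ when each has total value $\delta$, cannot be reduced. Without separability a loss of $(1-1/n)\delta$ is unavoidable.
\end{itemize}

To our knowledge, these are the first share guarantees for deterministic truthful mechanisms that make use of interdependence. The guarantees of \cite{BELR} need neither small goods nor separability, but their equilibria require each agent to know all the signals. Ours require her to know only her own.

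\subsection{Further Related Work on Impartiality and Derandomization}

Mechanisms in which nobody affects her own outcome are called \emph{impartial}. They have been studied for dividing a dollar \cite{CMT}, selecting winners \cite{AFPT,HM}, and allocating a good using peer information \cite{NP}. Ex post implementation with interdependent values is severely limited in general \cite{JMMZ,FNW}; we rely on each agent being indifferent among allocations that give her the same bundle. That informationally small agents are easier to incentivize is a theme of McLean and Postlewaite \cite{MP}, who work with a common prior.

Randomization gives another way around the impossibilities for independent values \cite{MT,BFM,MTW}. For small goods, even a uniformly random allocation is nearly proportional with high probability. Our results determine the cost of derandomizing it. The closest precedent is the work of Aggarwal et al.\ \cite{AFGHIS}, who derandomize digital-goods auctions through hat-guessing games. There supply is unlimited, whereas our bundles must partition the goods. Walsh \cite{Walsh} replaces a mechanism's coins by mixed strategies of the agents; our agents do not randomize.

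We borrow several tools. Lemma~\ref{lem:list} is in the spirit of the presampling technique for random oracles \cite{Unruh}. We use the tournaments of Erd\H{o}s \cite{Erdos} and the rounding theorem of Chekuri, Vondr\'ak and Zenklusen \cite{CVZ}. The Ramsey argument in Theorem~\ref{thm:two} adapts one of Chandra, Furst and Lipton \cite{CFL} from communication complexity.

\section{Model}

We use the model of \cite{BELR} with additive valuations and equal entitlements. There is a set $N=[n]$ of $n\ge2$ agents and a set $M=[m]$ of $m\ge2$ goods. Agent $i$ has a private signal $s_i$ in an arbitrary non-empty set $S_i$, and $S=S_1\times\dots\times S_n$. Her publicly known valuation $v_i:S\times2^M\to\R_{\ge0}$ is additive in its second argument. We identify additive functions with vectors in $\R^M$, and write $v_i^{\max}(s)=\max_{g\in M}v_i(s,\{g\})$. Values are \emph{common} if all $v_i$ equal one function $v$. An allocation is a partition $(A_1,\dots,A_n)$ of $M$.

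\paragraph{Fairness Notions.} The proportional share of agent $i$ is $\PROP_i(s)=v_i(s,M)/n$. It is at least her maximin share and her AnyPrice share \cite{BEF}, so our positive results apply to those shares too.

\paragraph{Allocation Mechanisms.} A mechanism $\cM$ maps each vector of reported signals $r\in S$ to an allocation $(\cM_1(r),\dots,\cM_n(r))$. There are no further bids.

\begin{definition}[Truthful and Impartial Mechanisms]
A mechanism is \emph{truthful} if
\[
v_i(s,\cM_i(s))\ge v_i(s,\cM_i(r_i,s_{-i}))\qquad\text{for all } i\in N,\ s\in S,\ r_i\in S_i .
\]
It is \emph{impartial} if, for every $i$, the bundle $\cM_i(r)$ does not depend on $r_i$.
\end{definition}

Truthfulness says that honest reporting is always a pure Nash equilibrium in the sense of \cite{BELR}. Impartiality is stronger: it makes honest reporting optimal whatever the others know or report. All our mechanisms are impartial, and our impossibilities assume only truthfulness.

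\begin{definition}[Separable Instances]
An instance is \emph{separable} if
\[
v_i(s,T)=w_{i0}(T)+\sum_{j\in N}w_{ij}(s_j,T),
\]
where all the functions $w_{i0}(\cdot)$ and $w_{ij}(s_j,\cdot)$ are non-negative and additive. We call $w_{i0}$ the \emph{public part}, and set $W_{i0}(s)=w_{i0}(M)$ and $W_{ij}(s)=w_{ij}(s_j,M)$. The instance is \emph{$\theta$-dispersed} if $W_{ij}(s)\le\theta\,v_i(s,M)$ for all $i,j\in N$ and $s\in S$.
\end{definition}

Example~\ref{ex:average} is $(1/n)$-dispersed. The following quantity measures what is achievable for small goods.

\begin{definition}[Optimal Ratio]
The goods are \emph{$\eta$-small} if $v_i^{\max}(s)\log m\le\eta\,v_i(s,M)$ for all $i$ and $s$. Let $\rho(n,\theta)$ be the supremum of all $\rho$ with the following property. For some $\eta>0$, every $\theta$-dispersed separable instance with $n$ agents and $\eta$-small goods has a truthful mechanism with $v_i(s,\cM_i(s))\ge\rho\cdot\PROP_i(s)$ for all $i$ and $s$.
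\end{definition}

Throughout, $\varepsilon\in(0,1/2]$, and $\Lambda=Cn^5\varepsilon^{-4}\log m$ for a sufficiently large absolute constant $C$.

\section{The Case of Separable Values when $n$ is a Power of Two}\label{sec:power}

In this section we design the Seed-\&-Select mechanism. It turns each report into a \emph{seed}. A fixed table expands each seed into one symbol per good, and an impartial rule assigns each good according to its $n$ symbols. We show that a contribution can be correlated with only a short list of seeds, and we choose the seeds so that no two agents are on each other's lists. It then suffices to have a rule that two uncorrelated symbols already make uniform. This leads to our main result.

\begin{theorem}\label{thm:main}
Let $n\ge4$ be a power of two. Every separable instance has an impartial mechanism such that, for all $s\in S$ and all $i,k\in N$ (in particular for $k=i$),
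\[
v_i(s,\cM_k(s))\ \ge\ \frac{1-\varepsilon}{n}\Big(v_i(s,M)-W_{ik}(s)-\max_{j\in N\setminus\{k\}}W_{ij}(s)\Big)-\Lambda\,v_i^{\max}(s).
\]
\end{theorem}

We prove the lemmas of this section for arbitrary $n$, since we reuse them in Section~\ref{sec:all}.

\subsection{The Slope Rule}

A \emph{rule} is a map $f:\Sigma^n\to N$, where $\Sigma$ is a finite set of symbols. It is \emph{impartial} if, for every $k$, whether $f(\sigma)=k$ does not depend on $\sigma_k$.

\begin{definition}
A set $U\subseteq N$ \emph{$p$-serves} agent $k$ if, for every fixing of the symbols outside $U$, independent uniform symbols in $U$ give $\Pr[f(\sigma)=k]\ge p$. Sets $U_1,\dots,U_n\subseteq N$ form a \emph{tournament family} if $j'\in U_j$ or $j\in U_{j'}$ for all $j,j'\in N$. In particular, $j\in U_j$.
\end{definition}

By averaging, if $U$ $p$-serves $k$ then so does every superset of $U$.

Let $q$ be a power of two with $4\le q\le n$. Give each agent $j$ a label $a_j\in\F_q$, so that each group $G_a=\{j:a_j=a\}$ has size $\lfloor n/q\rfloor$ or $\lceil n/q\rceil$. For Theorem~\ref{thm:main} we take $q=n$, and the groups are single agents. Fix an additive subgroup $H\subset\F_q$ of index two and an element $\xi\notin H$. The symbol of agent $j$ is a pair $(y_j,z_j)\in H\times\Z_{n!}$. Set
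\[
X=\xi+\sum_{j\in N}y_j,\qquad Y=\sum_{j\in N}a_jy_j .
\]
Since $X\notin H$, we have $X\ne0$. The \emph{slope rule} selects the group $G=G_{Y/X}$. Numbering its members from $0$ to $|G|-1$, it then selects member $\sum_{j\notin G}z_j \bmod |G|$.

\begin{lemma}\label{lem:slope}
The slope rule is impartial. Let $p=1/(q\lceil n/q\rceil)$ and $k\in N$. Then $N$ $p$-serves $k$. Moreover, in every tournament family, $U_j$ $p$-serves $k$ for all $j$ outside the group of $k$ and at most one other group.
\end{lemma}

\begin{proof}
Group $G_a$ is selected if and only if
\begin{equation}\label{eq:slope}
\sum_{j\in N}(a_j-a)\,y_j=a\xi .
\end{equation}
The symbols of $G_a$ affect neither this equation nor the choice within $G_a$. Hence the rule is impartial.

Next, $\lambda H\ne H$ for every $\lambda\in\F_q\setminus\{0,1\}$. Otherwise the powers of $\lambda$ would act freely on $H\setminus\{0\}$. The multiplicative order of $\lambda$ would then divide both $q/2-1$ and $q-1$, which are coprime.

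Let $a=a_k$, and suppose that $U$ contains agents $j,j'$ for which $a_j,a_{j'},a$ are distinct. By the previous paragraph, $(a_j-a)H$ and $(a_{j'}-a)H$ are different subgroups of index two, so their sum is $\F_q$. Thus the left side of \eqref{eq:slope} is uniform on $\F_q$, and $G_a$ is selected with probability $1/q$. Independently, $z_j$ makes the choice within $G_a$ uniform. So $U$ $p$-serves $k$. As $q\ge4$, this applies to $U=N$.

Finally, suppose that $j\notin G_a$ and that $U_j$ does not $p$-serve $k$. Since $j\in U_j$, we get $U_j\subseteq G_a\cup G_{a_j}$. Two such agents $j,j'$ in different groups would satisfy $j'\notin U_j$ and $j\notin U_{j'}$, which is impossible.
\end{proof}

\subsection{The Seed-\&-Select Mechanism}

Fix any impartial rule $f$ and any $p\in[\frac1{2n},\frac1n]$, and set
\[
\ell=\Big\lceil\frac{8n}{\varepsilon^2}\ln m\Big\rceil,\qquad D=2n^2\ell,\qquad R=8^D,\qquad B=\Big\lceil\frac{8n}{\varepsilon^2}\ln(enR^n)\Big\rceil .
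\]
Note that $B=O(n^5\varepsilon^{-4}\log m)$. The elements of $[R]$ are the \emph{seeds}. Following Erd\H{o}s \cite{Erdos}, fix a tournament on $[R]$ in which, for every set of at most $D$ seeds, some seed beats them all. One exists because a random tournament fails with probability at most $R^D(1-2^{-D})^{R-D}<1$.

A \emph{table} is a map $h:N\times[R]\times M\to\Sigma$. It associates with each seed vector $x\in[R]^n$ the allocation
\[
A_k(x)=\big\{g\in M: f\big(h(1,x_1,g),\dots,h(n,x_n,g)\big)=k\big\},\qquad k\in N .
\]
For a list $\cL\subseteq[R]$, let $U(x,\cL)=\{j\in N:x_j\notin\cL\}$. Given a sequence $(x^1,k_1),\dots,(x^\ell,k_\ell)$ in $[R]^n\times N$, let $\cL^t$ be the set of all entries of $x^1,\dots,x^{t-1}$. The sequence is \emph{fresh} if $U(x^t,\cL^t)$ $p$-serves $k_t$ for every $t$. Freshness does not depend on the table.

\begin{lemma}\label{lem:table}
There is a table such that, for every fresh sequence, all but at most $B$ goods belong to at least $(1-\varepsilon)p\ell$ of the $\ell$ bundles $A_{k_t}(x^t)$.
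\end{lemma}

\begin{proof}
Choose the entries of $h$ independently and uniformly. Fix a fresh sequence and a good $g$. The entries $h(j,c,g)$ with $c\in\cL^t$ determine which of the first $t-1$ bundles contain $g$. Conditioned on these entries, the symbols $h(j,x^t_j,g)$ are fixed for $j\notin U(x^t,\cL^t)$, and are independent and uniform for $j\in U(x^t,\cL^t)$. So $g\in A_{k_t}(x^t)$ with conditional probability at least $p$.

The number of bundles containing $g$ therefore stochastically dominates a binomial variable with parameters $\ell$ and $p$. By the Chernoff bound, it is below $(1-\varepsilon)p\ell$ with probability at most $e^{-\varepsilon^2p\ell/2}\le e^{-\varepsilon^2\ell/(4n)}$. These events are independent for different goods. The probability that $B$ of them occur is at most
\[
\big(m\,e^{-\varepsilon^2\ell/(4n)}\big)^B\le e^{-\varepsilon^2\ell B/(8n)}\le(enR^n)^{-\ell}.
\]
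A union bound over the at most $(nR^n)^\ell$ fresh sequences completes the proof.
\end{proof}

We fix such a table once and for all.

\begin{lemma}\label{lem:list}
For every $w\in\R^M_{\ge0}$ there is a list $\cL(w)$ of at most $n\ell$ seeds such that, whenever $U(x,\cL(w))$ $p$-serves $k$,
\begin{equation}\label{eq:list}
w(A_k(x))\ \ge\ (1-\varepsilon)\,p\,\big(w(M)-B\|w\|_\infty\big).
\end{equation}
\end{lemma}

\begin{proof}
Start with $\cL=\emptyset$. While there is a pair $(x,k)$ such that $U(x,\cL)$ $p$-serves $k$ and \eqref{eq:list} fails, add all entries of $x$ to $\cL$. If this happens $\ell$ times, the chosen pairs form a fresh sequence. Lemma~\ref{lem:table} then gives
\[
\sum_{t=1}^{\ell}w(A_{k_t}(x^t))\ge(1-\varepsilon)\,p\ell\,\big(w(M)-B\|w\|_\infty\big),
\]
although every term violates \eqref{eq:list}. So the process stops in fewer than $\ell$ steps.
\end{proof}

We fix one such list for each $w$.

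\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Seed-\&-Select}\label{mech:seed}
\KwData{A reported signal $r_j$ from each agent $j$.}
\For{$j\in N$}{
Let $\cL_j=\bigcup_{i\in N}\big(\cL(w_{i0})\cup\cL(w_{ij}(r_j,\cdot))\big)$, which has at most $D$ seeds\;
Let $x_j$ be the smallest seed that beats every seed in $\cL_j$\;
}
\KwResult{The allocation $\cM(r)=(A_1(x),\dots,A_n(x))$.}
\end{algorithm}

\begin{lemma}\label{lem:blackbox}
Mechanism~\ref{mech:seed} is impartial. For every $s\in S$ there is a tournament family $U_1,\dots,U_n$ such that, with $U_0=N$, for all $i,k\in N$,
\[
v_i(s,\cM_k(s))\ \ge\ (1-\varepsilon)\,p\sum_{\substack{0\le j\le n\\ U_j\ p\text{-serves }k}}W_{ij}(s)\ -\ 2B\,v_i^{\max}(s).
\]
\end{lemma}

\begin{proof}
The report of agent $k$ affects only the seed $x_k$. Since $f$ is impartial, $A_k(x)$ does not depend on $x_k$. So the mechanism is impartial.

Run it on $s$, and let $U_j=U(x,\cL_j)$. If $j'\notin U_j$, then $x_j$ beats $x_{j'}$. No seed beats itself and no two seeds beat each other, so these sets form a tournament family.

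For $j\in N$ we have $U(x,\cL(w_{ij}(s_j,\cdot)))\supseteq U_j$. We also have $U(x,\cL(w_{i0}))=N$, because every list $\cL_j$ contains $\cL(w_{i0})$ and omits $x_j$. Thus \eqref{eq:list} applies to the $j$-th contribution to $v_i$ whenever $U_j$ $p$-serves $k$. All contributions are non-negative, so we may discard the others, and no contribution values a good above $v_i^{\max}(s)$. Summing, and using $(n+1)p\le2$, gives the claim.
\end{proof}

Theorem~\ref{thm:main} now follows from Lemmas~\ref{lem:slope} and~\ref{lem:blackbox} with $q=n$ and $p=1/n$.

\subsection{Discussion on Mechanism~\ref{mech:seed}}

Theorem~\ref{thm:main} bounds every bundle from below in the eyes of every agent. Since the bundles partition $M$, it also bounds envy: in a $\theta$-dispersed instance, agent $i$'s values for any two bundles differ by at most $(2\theta+\varepsilon)v_i(s,M)+n\Lambda v_i^{\max}(s)$.

The two lost contributions correspond to the two known obstacles. With independent values, an agent's own signal may contribute everything. In \cite[Example~1.1]{BELR}, one other agent's signal does.

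The mechanism has two limitations besides the need for small goods. First, the number of seeds is $m^{O(n^3/\varepsilon^2)}$, and we make no claim of computational efficiency. Second, as in any impartial mechanism, an agent is indifferent among her reports, so untruthful equilibria exist and may be unfair. In general, unfair equilibria cannot be excluded even with guesses \cite[Theorem~6.1]{BELR}.

\section{The Case of Separable Values with Any Number of Agents}\label{sec:all}

Mechanism~\ref{mech:seed} accepts any impartial rule. For arbitrary $n$ we use two rules: one comes from a matching in the hypercube, and the other is the slope rule with larger groups.

\begin{theorem}\label{thm:all}
Consider a separable instance with any number of agents.
\begin{enumerate}[label=(\alph*)]
\item There is an impartial mechanism such that, for all $i$ and $s$, some set $J\subseteq N$ of size $O(\log(n/\varepsilon))$ satisfies
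\[
v_i(s,\cM_i(s))\ge\frac{1-\varepsilon}{n}\Big(v_i(s,M)-\sum_{j\in J}W_{ij}(s)\Big)-\Lambda\,v_i^{\max}(s).
\]
\item If the instance is $\theta$-dispersed, where $\theta>0$, there is an impartial mechanism such that, for all $i$ and $s$,
\[
v_i(s,\cM_i(s))\ge\big(1-\varepsilon-9\sqrt\theta\big)\,\PROP_i(s)-\Lambda\,v_i^{\max}(s).
\]
\end{enumerate}
\end{theorem}

For part (a) we use the following special case of the main rounding theorem of \cite{CVZ}.

\begin{theorem}[\cite{CVZ}]\label{thm:cvz}
There is an absolute constant $\kappa>0$ with the following property. For every point $y$ in the matching polytope of a graph and every $\gamma\in(0,1/2)$, there is a random matching $\mathcal P$ that contains each edge $e$ with probability $(1-\gamma)y_e$, and such that, for every edge set $E$ and every $\beta\in[0,1]$,
\[
\Pr\big[|\mathcal P\cap E|\le(1-\beta)\mu\big]\le e^{-\kappa\gamma\beta^2\mu},\qquad\text{where }\mu=\mathbb E\,|\mathcal P\cap E| .
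\]
\end{theorem}

\begin{lemma}\label{lem:cube}
There are an integer $c=O(\log(n/\varepsilon))$ and an impartial rule for which every set of at least $c+2$ agents $\frac{1-\varepsilon}{n}$-serves every agent.
\end{lemma}

\begin{proof}
In the cube $\{0,1\}^{n-1}$, give label $k$ to the edges in direction $k$. Attach to each point a pendant edge with label $n$. This graph is bipartite and has maximum degree $n$, so the constant vector $1/n$ lies in its matching polytope. Apply Theorem~\ref{thm:cvz} with $\gamma=\beta=\varepsilon/2$.

Consider a label $k\in N$ and a $c$-dimensional face whose free coordinates do not include $k$. Exactly $2^c$ edges with label $k$ meet the face, one at each point. The probability that fewer than $(1-\varepsilon)2^c/n$ of them are matched is $\exp(-\Omega(\varepsilon^32^c/n))$. There are at most $n3^n$ choices of a label and a face. Hence, for some $c=O(\log(n/\varepsilon))$, there is a matching for which none of these events occurs.

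For $\sigma\in\{0,1\}^n$, let $f(\sigma)$ be the label of the matched edge at $(\sigma_1,\dots,\sigma_{n-1})$, or $n$ if there is none. An agent $k<n$ is selected at both ends of an edge in direction $k$ or at neither, and $\sigma_n$ is ignored. So $f$ is impartial. A set of $c+2$ agents contains $c$ agents other than $k$ and $n$, and these $\frac{1-\varepsilon}{n}$-serve $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For small $n$ we ignore the reports and run Round-Robin on the public parts. This gives agent $i$ at least $W_{i0}(s)/n-v_i^{\max}(s)$.

(a) Apply Lemma~\ref{lem:cube} with $\varepsilon/2$. If $n\le2c+1$, use Round-Robin and take $J=N$. Otherwise, use Mechanism~\ref{mech:seed} with this rule, accuracy $\varepsilon/2$ and $p=(1-\varepsilon/2)/n$. The set $N$ $p$-serves every agent. For the tournament family of Lemma~\ref{lem:blackbox}, let $J=\{j\in N:|U_j|\le c+1\}$. Then
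\[
\binom{|J|}{2}\le\sum_{j\in J}(|U_j|-1)\le c\,|J|,
\]
so $|J|\le2c+1$. Every $U_j$ with $j\notin J$ $p$-serves every agent, and Lemma~\ref{lem:blackbox} gives the bound.

(b) We may assume that $9\sqrt\theta<1$. Let $b=\lceil\theta^{-1/2}\rceil$, so that $4b\theta\le8\sqrt\theta$. If $n<4b$, then $W_{i0}(s)\ge(1-8\sqrt\theta)v_i(s,M)$, and Round-Robin suffices. Otherwise, let $q$ be the power of two with $b\le n/q<2b$. Then $q\ge4$, and we use Mechanism~\ref{mech:seed} with the slope rule. Here
\[
p=\frac1{q\lceil n/q\rceil}\ge\frac1{n+q}\ge\frac{1-\sqrt\theta}{n}.
\]
The two exceptional groups of Lemma~\ref{lem:slope} contain at most $4b$ agents, whose contributions total at most $8\sqrt\theta\,v_i(s,M)$. Lemma~\ref{lem:blackbox} again gives the bound.
\end{proof}

\section{The Case of Non-Separable Common Values}\label{sec:common}

Without separability, one signal alone may say nothing about the values, and so cannot guide the choice of a seed. For common values we instead cut the goods along a line, and place each cut without consulting the two agents next to it. We say that $v$ has \emph{influence at most $\delta$} if $|v(s,T)-v(s',T)|\le\delta$ for all $T\subseteq M$ whenever $s$ and $s'$ differ in one coordinate.

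\begin{theorem}\label{thm:line}
Every instance with a common additive valuation of influence at most $\delta$ has an impartial mechanism with $v(s,\cM_k(s))\ge\PROP_k(s)-8\delta-v^{\max}(s)$ for all $k$ and $s$.
\end{theorem}

\begin{proof}
For $1\le k<n$ and $0\le t\le m$, let
\[
\phi_k(s,t)=v(s,[t])-k\max\{v(s,M)/n,\ 8\delta\}.
\]
Obtain $s^{(k)}$ from $s$ by replacing $s_k$ and $s_{k+1}$ with fixed default signals. Then $|\phi_k(s^{(k)},t)-\phi_k(s,t)|\le4\delta$. Let $c_k$ be the least $t$ with $\phi_k(s^{(k)},t)\ge0$, or $m$ if there is none. Set $c_0=0$ and $c_n=m$.

Since $\phi_k(s,t)\ge\phi_{k+1}(s,t)+8\delta$, we have $\phi_k(s^{(k)},t)\ge\phi_{k+1}(s^{(k+1)},t)$. So the cuts are non-decreasing, and $\cM_k(s)=[c_k]\setminus[c_{k-1}]$ defines an allocation. Neither $c_{k-1}$ nor $c_k$ depends on $s_k$, so the mechanism is impartial.

Let $\pi=v(s,M)/n$. If $\pi\le8\delta$, the bound is trivial. Otherwise, the definition of the cuts gives
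\[
k\pi-4\delta\le v(s,[c_k])\le k\pi+4\delta+v^{\max}(s)\qquad\text{for }0\le k\le n.
\]
Subtracting the upper bound for $k-1$ from the lower bound for $k$ proves the theorem.
\end{proof}

\section{Impossibilities}\label{sec:imp}

We now show that the losses in Theorems~\ref{thm:main} and~\ref{thm:line} are necessary, the first with its exact constant. A truthful mechanism need not be impartial, since it may offer an agent a choice. The \emph{menu} of agent $i$ at $s$ is $P_i=\{\cM_i(r_i,s_{-i}):r_i\in S_i\}$. It depends only on $s_{-i}$, and truthfulness says that she receives a best bundle in it. We call $(P_1,\dots,P_n)$ the \emph{menu profile} at $s$.

\begin{observation}\label{obs:menu}
Let $w$ be additive, and let $A,A'$ be allocations with $A_i,A_i'\in P_i$ for all $i$. If every $A_i'$ maximizes $w$ over $P_i$, then so does every $A_i$.
\end{observation}

Indeed, $w(A_i)\le w(A_i')$ for all $i$, and both sides sum to $w(M)$.

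We also use Gallai's theorem \cite{GRS}: for every finite $F\subset\Z^d$ and every number of colors, each coloring of a sufficiently large grid $[Q]^d$ contains a monochromatic set $t+\lambda F$ with $\lambda>0$. By rescaling the grid, the same holds for every finite coloring of a subset of $\R^d$ with non-empty interior.

\begin{theorem}\label{thm:two}
Let $n,m\ge2$ and $0<\theta\le1/n$. There is a $\theta$-dispersed separable instance with common values, in which $v(s,M)=1$ and $v^{\max}(s)\le2n/m$ for all $s$, such that every truthful mechanism has
\[
\inf_{s\in S}\ \min_{k\in N}\ v(s,\cM_k(s))\ \le\ \frac{1-2\theta}{n}.
\]
\end{theorem}

\begin{proof}
The signals are the probability vectors on $M$ with entries at most $2n/m$. Let $u_L$ be the uniform probability vector on $L\subseteq M$, let $u=u_M$, and set
\[
v(s,\cdot)=(1-n\theta)\,u+\theta\sum_{j\in N}s_j .
\]
For $\theta=1/n$ this is an instance of Example~\ref{ex:average}. Suppose, for a contradiction, that for some $\gamma\in(0,1)$ a truthful mechanism always gives every agent more than $\beta=(1-2\theta(1-\gamma))/n$. As $\beta>0$, every bundle in every menu is non-empty.

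Choose $z\in\R^M$ with $z(M)=0$ and $\|z\|_\infty\le\gamma/(2m)$ that takes distinct values on distinct non-empty sets. This only requires avoiding finitely many proper subspaces of $\{z:z(M)=0\}$. For $m/n\le|L|<m$, let $\Delta_L=(1-\gamma)(u_L-u)$. This vector is positive on $L$ and negative elsewhere. Every vector $u+\tau\Delta_L+cz$ with $\tau\in[0,1]$ and $|c|\le2$ is a valid signal. Let $Z=\{t\in[-1,1]^n:\sum_jt_j=0\}$.

\medskip\noindent\emph{Every $t\in Z$ leads to a tie.} Start from the signals $s_j=u+t_jz$, at which the valuation is $u$. Let $i$ be an agent whose bundle $L$ has the most goods, so that $m/n\le|L|<m$.

Add $\Delta_L$ to $s_i$. The valuation becomes $u+\theta\Delta_L$, and the menu of $i$ is unchanged. In this menu $L$ maximizes $u$ and uniquely maximizes $\Delta_L$, so $i$ still receives $L$. Hence some agent $k\ne i$ now receives a bundle $K$ that is disjoint from $L$ and has $|K|\le m/n$. Let $P$ be her menu.

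Next add $\tau\Delta_L$ to $s_k$, for $\tau\in[0,1]$. Her menu remains $P$, and the valuation becomes $w_\tau=u+\theta(1+\tau)\Delta_L$. The bundle $K$ maximizes $w_0$ over $P$. It does not maximize $w_1$, because
\[
w_1(K)=(1-2\theta(1-\gamma))\,u(K)\le\beta .
\]
Let $\tau^*<1$ be the largest $\tau\in[0,1]$ for which $K$ maximizes $w_\tau$ over $P$. Since $P$ is finite, some $K'\ne K$ also maximizes $w_{\tau^*}$ over $P$. Denote the signal vector at $\tau^*$ by $s^*(t)$. Note that $\tau^*$ is determined by $L$, $K$ and $P$.

\medskip\noindent\emph{Some $t\in Z$ does not lead to a tie.} Color each $t\in Z$ by $(i,L,k,K)$ together with the menu profile at $s^*(t)$. There are finitely many colors, and the color determines $P$ and $\tau^*$. Let $e_1,\dots,e_n$ be the unit vectors of $\R^n$. Gallai's theorem, applied in the hyperplane containing $Z$, gives $t$ and $\lambda>0$ such that all the points
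\[
t\pm\lambda(e_j-e_1),\qquad j\in N,
\]
lie in $Z$ and have the same color. These points include $t$, and necessarily $\lambda\le1$.

Fix a sign $\omega\in\{-1,1\}$, and obtain $s^\omega$ from $s^*(t)$ by subtracting $\omega\lambda z$ from the signal of agent $1$. This is a valid signal vector, and its valuation is $w_{\tau^*}-\omega\theta\lambda z$. For every $j\in N$, it differs from $s^*(t+\omega\lambda(e_j-e_1))$ only in coordinate $j$. So agent $j$ has the same menu at these two signal vectors, and by the coloring this is also her menu at $s^*(t)$. Thus $s^\omega$ and $s^*(t)$ have the same menu profile.

By Observation~\ref{obs:menu}, the bundle $T=\cM_k(s^*(t))$ maximizes both $w_{\tau^*}+\theta\lambda z$ and $w_{\tau^*}-\theta\lambda z$ over $P$. The bundles $T$, $K$ and $K'$ all maximize $w_{\tau^*}$ over $P$. Therefore $z(K)=z(T)=z(K')$, which contradicts the choice of $z$.
\end{proof}

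The goods in Theorem~\ref{thm:two} are $\eta$-small once $m$ is large. Combining it with Theorem~\ref{thm:main}, and with Theorem~\ref{thm:all}(a) for $\varepsilon=\theta$, we obtain the following.

\begin{corollary}\label{cor:rho}
Let $0<\theta\le1/n$. If $n\ge4$ is a power of two, then $\rho(n,\theta)=1-2\theta$. For every $n\ge2$,
\[
1-O\big(\theta\log(1/\theta)\big)\le\rho(n,\theta)\le1-2\theta .
\]
\end{corollary}

Our last result shows that separability cannot be replaced by small influence.

\begin{theorem}\label{thm:nonsep}
Let $n\ge2$, and let $\delta$ be an integer with $1\le\delta\le m/n$. There is an instance with a common additive valuation of influence at most $\delta$, in which every good is worth $0$ or $1$ and $v(s,M)=m-\delta$, such that every truthful mechanism has, for some $s$ and $k$,
\[
v(s,\cM_k(s))\le\frac mn-\delta=\PROP_k(s)-\Big(1-\frac1n\Big)\delta .
\]
\end{theorem}

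\begin{proof}
For a set $F$ of $\delta$ goods, let $w_F(T)=|T\setminus F|$. Say that a tuple $(P_1,\dots,P_n)$ of families of bundles \emph{supports} $F$ if there is an allocation $A$ in which every $A_i$ belongs to $P_i$, maximizes $w_F$ over $P_i$, and has $w_F(A_i)>m/n-\delta$.

No tuple supports every $F$. Indeed, suppose that it supports one set through an allocation $A$. Choose $k$ with $|A_k|\le m/n$, and choose $F'$ to contain $\min\{\delta,|A_k|\}$ goods of $A_k$. Then $w_{F'}(A_k)\le m/n-\delta$. If the tuple supported $F'$, Observation~\ref{obs:menu} would make $A_k$ a maximizer of $w_{F'}$ over $P_k$, a contradiction.

Let $S_j=[Q]$ with $Q=n4^m$. Choose a set $F(s)$ of $\delta$ goods independently and uniformly for each $s\in S$, and let $v(s,\cdot)=w_{F(s)}$. Every outcome has influence at most $\delta$. A \emph{menu system} assigns a family of bundles to each pair $(i,s_{-i})$, so there are $2^{n2^mQ^{n-1}}$ menu systems. The probability that a fixed one supports $F(s)$ at every $s$ is at most
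\[
(1-2^{-m})^{Q^n}\le e^{-n2^mQ^{n-1}}.
\]
By a union bound, for some outcome no menu system does so. The menus of a truthful mechanism that always gave every agent more than $m/n-\delta$ would form such a system.
\end{proof}

For $\delta=m/n$, no signal changes the value of a bundle by more than a $1/(n-1)$ fraction of the total, and yet some agent receives nothing of value. In Example~\ref{ex:average} the influence is essentially the same, and for large $n$ and small goods every agent can be given almost her whole share.

\section{Future Directions}

For separable values and small goods, dispersed information can take the place of guesses, and when $n\ge4$ is a power of two the cost is exactly two signals. We do not know whether two signals, or any constant number, suffice for all large $n$. By Lemma~\ref{lem:blackbox}, an impartial rule with the properties of the slope rule for single-agent groups would be enough.

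It would also be interesting to reduce the additive error $\Lambda$, to decide whether it must grow with $m$, and to find a polynomial-time version of Mechanism~\ref{mech:seed}. Finally, our guarantees say little when a few goods carry most of the value. There one could ask for a constant fraction of the maximin share that remains after a few contributions are removed.

\end{document}
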